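\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{The duality gap of discretized pathwise bounds\\ for the Uncertain Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the continuous-time limit of discretized pathwise upper bounds for controlled diffusions. For bounded Lipschitz data and any fixed linear class of one-step martingale penalties containing the delta term, the best bound converges to the value of an explicit enlarged control problem. We apply this to the nondegenerate Uncertain Volatility Model, with all volatilities uncertain and the usual Gaussian simulation scheme. If the penalty is a discretized stochastic integral with a fixed number of hedging dates per control step, a positive gap remains for every option that is not a sum of one-asset options, whatever the integrand. For payoffs with a convex kink involving two assets, the gap survives the addition of all single-name terms, including diagonal Gammas. For bounded Lipschitz payoffs, adding the full Gamma matrix removes it. Finally, for such payoffs, we compute the limit of the bound induced by a fixed smooth candidate. It is never below the Gamma-based a posteriori bound of Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes. This proves, for small time steps, an ordering that they observed numerically.
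\end{abstract}

\section{Introduction}

This work concerns upper bounds, computed by simulation, for the price of a European option in the Uncertain Volatility Model (UVM). That price is the value of a control problem in which an adversary selects the volatilities and correlations of the assets \cite{ALP95,GV02}. Any admissible feedback gives a lower bound. The standard way to obtain an upper bound is to reveal the whole noise to the controller, charge a martingale penalty, and average the resulting pathwise maxima.

In discrete time this relaxation has no gap when all martingale penalties are allowed \cite{Rog07,BSS10}. In computations the penalty is restricted to a linear class \cite{DFM13,BS24}. For diffusions the natural penalty is a stochastic integral \cite{DB92,YZ15,LY26}. When the volatility is controlled, the continuous-time pathwise problem may degenerate \cite{DFG17,BdF26}. Henry-Labord\`ere, Litterer and Ren \cite{HLR16} avoid this by discretizing the control, and prove that their bound converges to the value. Their theorem uses exact stochastic integrals. An implementation replaces them by Euler sums.

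Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes \cite{Abb26a,Abb26b} use such a martingale estimate, with the Euler sum taken on the control grid. In \cite{Abb26b} they compare it with a new bound built from the Gamma of a candidate value function. The martingale estimate is usually the looser one. For a two-asset option worth $12.83$ it returns $13.21$, even with an accurate finite-difference candidate. The authors relate this difference to the time step and to the search over controls, and they present the comparison between the bounds as empirical.

Our objective is to find what discretized pathwise bounds converge to, and which penalties make the limit equal to the price.

We first prove a limit theorem for general controlled diffusions with bounded Lipschitz coefficients and payoff (Theorem~\ref{thm:limit}). Fix a simulation scheme and a linear class of one-step penalties containing the delta term. The best bound in that class converges to the value of an \emph{effective model}. In this model the controller sees the next increment of the noise, and may use it in any way that gives every penalty mean zero. For Euler sums, the Hamiltonian changes from
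\[
\max_a\ \E\big[b^\top p+\tfrac12\xi^\top s^\top\gamma s\,\xi\big]
\qquad\text{to}\qquad
\E\,\max_a\big[b^\top p+\tfrac12\xi^\top s^\top\gamma s\,\xi\big],
\]
where $b,s$ are the drift and diffusion coefficients and $\xi$ is standard Gaussian. The two expressions agree if only the drift is controlled. Enlarged volatility sets also arise in Kusuoka's scaling limit for superreplication with transaction costs \cite{Kus95}. Here the enlargement comes from foresight: by raising two volatilities when the two increments have the same sign, the controller creates a covariance that the model does not allow.

In a second step we compare the effective model with the nondegenerate UVM. For this summary, assume that all volatilities are uncertain. With the usual Gaussian scheme and a fixed number of hedging dates per control step, Euler sums leave a positive gap for \emph{every} payoff that is not a sum of one-asset payoffs (Theorem~\ref{thm:first}). No choice of integrand removes it. Adding arbitrary single-name terms does not remove it for payoffs with a convex kink involving two assets (Theorem~\ref{thm:single}). Both results cover the three test payoffs of \cite{Abb26b}. In dimension at least two, no other fixed way of simulating the Gaussian increments makes delta penalties consistent for all payoffs (Theorem~\ref{thm:scheme}). By contrast, the full Gamma matrix restores convergence for bounded Lipschitz payoffs (Proposition~\ref{prop:second}).

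We finally compute, for bounded Lipschitz payoffs, the limit of the bound induced by one smooth candidate (Theorem~\ref{thm:candidate}). It dominates the Gamma-based bound of \cite{Abb26b}.

These results concern the exact pathwise maximum as the time step tends to zero. They do not predict the figures reported in \cite{Abb26b}, which come from a local search on a fixed grid. They are also compatible with \cite{HLR16}, see Remark~\ref{rem:substeps}.

\medskip
Section~\ref{sec:model} introduces the model and the pathwise bounds. Section~\ref{sec:limit} proves the limit theorem, and Section~\ref{sec:gap} studies the gap. Section~\ref{sec:candidate} treats smooth candidates. Two technical proofs are in Appendix~\ref{app}.

\paragraph{Notation.}
We write $\mathbb S^d$ for the symmetric $d\times d$ matrices and $v^i$ for the coordinates of a vector $v$. The class $\mathcal C_b^3$ consists of the functions on $[0,T]\times\R^d$ that are bounded and continuous together with their derivatives up to order three. The symbols $\nabla$ and $D^2$ refer to the space variable. The constant $C$ may change from line to line and never depends on the time step.

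\section{The Uncertain Volatility Model and its pathwise bounds}\label{sec:model}

\subsection{The model}

Fix $d\ge1$ and $T>0$. We work with discounted log-prices and the discounted payoff, so the interest rate does not appear. For each asset let $\Sigma_i\subset(0,\infty)$ be a nonempty compact set, with minimum $\sigma^i_{\min}$ and maximum $\sigma^i_{\max}$. Asset $i$ is \emph{uncertain} if $\sigma^i_{\min}<\sigma^i_{\max}$. Let $\mathbf L$ be a nonempty compact set of $d\times d$ matrices with unit rows, and put
\[
A\coloneqq\Big\{\diag(\sigma)L:\ \sigma\in\prod_{i}\Sigma_i,\ L\in\mathbf L\Big\},
\qquad
b(a)\coloneqq-\tfrac12\big((aa^\top)^{ii}\big)_{i=1}^d .
\]
In the usual UVM, each $\Sigma_i$ is an interval and $\mathbf L$ consists of square roots of the admissible correlation matrices, at least one for each. Finite product meshes of controls are also covered. The price is
\[
W(t,y)\coloneqq\sup_\alpha\E[G(Y_T)],
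\qquad dY_\tau=b(\alpha_\tau)\,d\tau+\alpha_\tau\,dB_\tau,\quad Y_t=y,
\]
where $\alpha$ ranges over the progressive $A$-valued processes on any basis carrying a Brownian motion $B$. Every statement about the UVM assumes the following.
\begin{itemize}
\item[\textbf{(H1)}] $G$ is locally Lipschitz and $|G(y)|+|\nabla G(y)|\le Ce^{C|y|}$ a.e.
\item[\textbf{(H2)}] Every $L\in\mathbf L$ is invertible.
\end{itemize}
Then $W$ is continuous, has exponential growth, and is a viscosity solution of
\begin{equation}\label{eq:bsb}
\partial_tW+H(\nabla W,D^2W)=0,\qquad
H(p,\gamma)\coloneqq\max_{a\in A}\big\{b(a)^\top p+\tfrac12\Tr[\gamma aa^\top]\big\}.
\end{equation}
The equation is convex and uniformly parabolic, so $W\in\mathcal C^{1,2}([0,T)\times\R^d)$, see \cite{GV02,Wan92}. The next assumption is used only where stated.
\begin{itemize}
\item[\textbf{(H3)}] $G$ is bounded and globally Lipschitz.
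\end{itemize}

\subsection{Schemes, dictionaries and penalties}

A \emph{scheme} consists of a Polish probability space $(E,\mu)$ and a map $Z:A\times E\to\R^d$, continuous in $a$ and Borel in $\omega$, such that $Z(a,\cdot)$ has law $\mathcal N(0,aa^\top)$. We assume that $\bar Z\coloneqq\max_a|Z(a,\cdot)|$ has all exponential moments. Let $h=T/N\le1$ and $t_k=kh$, and let $\omega_0,\dots,\omega_{N-1}$ be independent with law $\mu$. For $a\in A^N$, set
\begin{equation}\label{eq:scheme}
Y_0^a=y_0,\qquad Y^a_{k+1}=Y^a_k+h\,b(a_k)+\sqrt h\,Z(a_k,\omega_k).
\end{equation}

Let $\mathbb B$ be the space of functions $f:A\times E\to\R$, continuous in $a$ and Borel in $\omega$, with $\int\max_a|f|\,d\mu<\infty$. A \emph{dictionary} is a linear subspace $\cL\subset\mathbb B$ that contains $p^\top Z$ for every $p\in\R^d$, and whose elements satisfy $\int\ell(a,\cdot)\,d\mu=0$ for all $a$. An \emph{$\cL$-penalty} is a sum
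\[
M(a,\omega)=\sum_{k=0}^{N-1}\ell_k\big((a_j,\omega_j)_{j<k};\,a_k,\omega_k\big),
\]
where $\ell_k$ belongs to $\cL$ as a function of $(a_k,\omega_k)$ for every value of the past. We require $\ell_k$ to be Borel, continuous in the controls, and such that $\E\max_a|\ell_k|<\infty$. Define
\[
U_N(M)\coloneqq\E\Big[\max_{a\in A^N}\big\{G(Y^a_N)-M(a,\omega)\big\}\Big],
\qquad
U_N[\cL]\coloneqq\inf_{M}U_N(M).
\]
The penalty has mean zero under adapted controls, so $U_N[\cL]$ bounds the discrete-time price from above. The scheme and the dictionary stay fixed as $N\to\infty$. The penalty may depend on $N$ in any way.

The \emph{standard scheme with $m$ hedging dates} has $\omega=(\xi_1,\dots,\xi_m)$, with independent standard Gaussian vectors $\xi_j$, and $Z=m^{-1/2}a\sum_j\xi_j$. We consider two dictionaries for it.
\begin{itemize}
\item The \emph{first-order} dictionary $\cL^{\rm odd}_m$ is spanned by the elements of $\mathbb B$ that, for some $j$, depend only on $(a,\xi_1,\dots,\xi_j)$ and are odd in $\xi_j$. It yields the Euler sums of stochastic integrals, including path-dependent and control-dependent integrands.
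\item The \emph{single-name} dictionary $\cL^{\rm sn}_m$ is spanned by $\cL_m^{\rm odd}$ and the elements of $\mathbb B$ of the form $\psi(a,\xi_1,\dots,\xi_{j-1},(a\xi_j)^i)$ whose integral in $\xi_j$ vanishes. It also yields exact self-financing gains in the assets, and diagonal Gamma corrections.
\end{itemize}
The martingale estimate of \cite{Abb26b} uses $m=1$ and $M=\sqrt h\sum_k\varphi_k(Y_k^a)^\top a_k\omega_k$. This is an $\cL_1^{\rm odd}$-penalty.

\section{Continuous-time limit of the pathwise bounds}\label{sec:limit}

The results of this section hold for general controlled diffusions. We replace \eqref{eq:scheme} by
\[
Y^a_{k+1}=Y^a_k+h\,b(Y_k^a,a_k)+\sqrt h\,Z_{Y_k^a}(a_k,\omega_k),
\qquad Z_y(a,\omega)\coloneqq s(y,a)Z(a,\omega),
\]
and assume (H3) together with the following.
\begin{itemize}
\item[\textbf{(H4)}] $A$ is a compact metric space. The components of $Z:A\times E\to\R^{d'}$ are in $\mathbb B$ and centered for each $a$, and $\bar Z$ has all exponential moments. The coefficients $b$ and $s$ are bounded, Lipschitz in $y$ uniformly in $a$, and continuous in $a$ uniformly in $y$.
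\end{itemize}
A dictionary must now contain $p^\top Z_y$ for all $p,y$. We write $W$ for the value of the controlled diffusion with drift $b(y,a)$ and covariance $c(y,a)\coloneqq\int Z_yZ_y^\top d\mu$. Its Hamiltonian is
\[
H(y,p,\gamma)=\max_a\int q_{y,p,\gamma}(a,\cdot)\,d\mu,
\qquad
q_{y,p,\gamma}\coloneqq b(y,a)^\top p+\tfrac12Z_y^\top\gamma Z_y .
\]
No ellipticity is needed. The UVM is the case $s=I$.

\subsection{The effective model}

A \emph{rule} is a probability measure $\pi$ on $A\times E$ with second marginal $\mu$. It describes a randomized choice of the control made after seeing the noise of the current step. Let $\Pi_\cL$ be the set of rules with $\int\ell\,d\pi=0$ for all $\ell\in\cL$. It contains $\delta_a\otimes\mu$ for every $a$. Set
\[
\beta(y,\pi)\coloneqq\int b(y,a)\,d\pi,\qquad
c(y,\pi)\coloneqq\int Z_yZ_y^\top d\pi,\qquad
H_\cL(y,p,\gamma)\coloneqq\sup_{\pi\in\Pi_\cL}\int q_{y,p,\gamma}\,d\pi .
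\]

\begin{lemma}\label{lem:minimax}
The set $\Pi_\cL$ is weakly compact. The maps $\beta$ and $c^{1/2}$ are bounded, continuous, and Lipschitz in $y$ uniformly in $\pi$. Moreover,
\begin{equation}\label{eq:minimax}
H_\cL(y,p,\gamma)=\inf_{\ell\in\cL}\int\max_{a\in A}\big(q_{y,p,\gamma}-\ell\big)\,d\mu .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app}. The \emph{effective model} is the control problem
\[
W_\cL(t,y)\coloneqq\sup\E[G(Y_T)],\qquad
dY_\tau=\beta(Y_\tau,\pi_\tau)\,d\tau+c(Y_\tau,\pi_\tau)^{1/2}dB_\tau,\quad Y_t=y,
\]
with progressive $\Pi_\cL$-valued controls. Its Hamiltonian is $H_\cL$. Clearly $H_\cL\ge H$ and $W_\cL\ge W$.

\subsection{The limit theorem}

\begin{theorem}[Limit of the best pathwise bound]\label{thm:limit}
Assume \textup{(H3)} and \textup{(H4)}. For every dictionary $\cL$,
\[
\lim_{N\to\infty}U_N[\cL]=W_\cL(0,y_0).
\]
\end{theorem}

The effective controller sees one step ahead, whereas the pathwise maximizer sees the whole future. The next lemma shows that the extra information can only be used to choose where the state goes. It does not improve the local gain at a given state.

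\begin{lemma}\label{lem:foresight}
Let $\mathbb K$ be a compact metric space and let $\theta:[0,T]\times\R^d\to\mathbb K$ be Lipschitz. Let $\Phi:\mathbb K\times E\to\R$ be Borel. Assume that, for some $\Lambda\in L^1(\mu)$, the map $\Phi(\cdot,\omega)$ is bounded by $\Lambda(\omega)$ and is $\Lambda(\omega)$-Lipschitz. With $\bar\Phi\coloneqq\int\Phi(\cdot,\omega)\,d\mu$,
\[
\limsup_{N\to\infty}\E\Big[\max_{a\in A^N}h\sum_{k=0}^{N-1}\Phi\big(\theta(t_k,Y_k^a),\omega_k\big)\Big]
\le\int_0^T\sup_y\bar\Phi(\theta(t,y))\,dt .
\]
\end{lemma}

\begin{proof}
Fix $n\ge1$ and cut the steps into blocks of length $n$. An incomplete last block contributes $O(nh)$. Let $k$ lie in the block starting at $k_0$. For every $a$, the distance from $\theta(t_k,Y_k^a)$ to $\theta(t_{k_0},Y_{k_0}^a)$ is at most
\[
C\sqrt h\sum_{k_0\le j<k}\big(1+\bar Z(\omega_j)\big).
\]
This bound does not depend on $a$ and is independent of $\omega_k$. Freezing $\theta$ at the start of every block therefore changes the expected maximum by at most $Cn\sqrt h$.

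After freezing, and for every $a$, the block contributes at most
\[
nh\Big(\sup_y\bar\Phi(\theta(t_{k_0},y))+\mathcal E\Big),
\qquad
\mathcal E\coloneqq\sup_{\vartheta\in\mathbb K}\Big|\frac1n\sum_{k=k_0}^{k_0+n-1}\Phi(\vartheta,\omega_k)-\bar\Phi(\vartheta)\Big| .
\]
The number $\E[\mathcal E]$ depends only on $n$. It tends to zero as $n\to\infty$, by the $L^1$ law of large numbers on a finite net of $\mathbb K$ and the Lipschitz bound. The function $t\mapsto\sup_y\bar\Phi(\theta(t,y))$ is Lipschitz, so its Riemann sums converge. Let $N\to\infty$ and then $n\to\infty$.
\end{proof}

We also need two consequences of Krylov's method of shaking the coefficients \cite{Kry00,BJ02}. Define
\[
\cS_hf(y)\coloneqq\sup_{\pi\in\Pi_\cL}\int f\big(y+hb(y,a)+\sqrt h\,Z_y\big)\,d\pi .
\]

\begin{lemma}\label{lem:smooth}
Assume \textup{(H3)} and \textup{(H4)}.
\begin{enumerate}
\item[(i)] For each $\delta\in(0,1]$ there is a smooth function $w^\delta$ with $W_\cL\le w^\delta\le W_\cL+C\delta$ and
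\[
\partial_tw^\delta+H_\cL(y,\nabla w^\delta,D^2w^\delta)\le0,\qquad
|\partial_t^jD^kw^\delta|\le C\delta^{1-2j-k}\quad(1\le j+k\le3).
\]
The constant does not depend on $\delta$. The same holds with $(W,H)$ in place of $(W_\cL,H_\cL)$.
\item[(ii)] The iterates $\cS_h^kG$, $k\le N$, are Lipschitz, and $\cS_h^NG\ge W_\cL(0,\cdot)-Ch^{1/6}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. For $w\in\mathcal C_b^3$, Taylor's formula gives, for every control sequence,
\begin{equation}\label{eq:taylor}
w(t_{k+1},Y_{k+1}^a)-w(t_k,Y_k^a)
=\sqrt h\,\nabla w^\top Z_{Y_k^a}+h\big(\partial_tw+q_{Y_k^a,\nabla w,D^2w}\big)+\varrho_k .
\end{equation}
The right-hand side is evaluated at $(t_k,Y_k^a,a_k,\omega_k)$, and $|\varrho_k|\le C_wh^{3/2}(1+\bar Z(\omega_k)^3)$. For $w=w^\delta$ and $h\le\delta^2$, one can take $C_w=C\delta^{-2}$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
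\emph{Lower bound.} Fix $\eta>0$. At each step $k$, partition $\R^d$ into small cubes, and attach to each cube a rule that is almost optimal in $\cS_h(\cS_h^{N-k-1}G)$. By Lipschitz continuity, the loss can be made smaller than $\eta/N$ throughout the cube. Disintegrate these rules with respect to $\mu$ and use independent randomization. This gives random controls $\hat a_k$ such that, given $(\hat a_j,\omega_j)_{j<k}$, the law of $(\hat a_k,\omega_k)$ belongs to $\Pi_\cL$, and
\[
\E[G(Y_N^{\hat a})]\ge\cS_h^NG(y_0)-\eta .
\]
The $\omega_k$ are still independent with law $\mu$. Every $\cL$-penalty satisfies $\E[M(\hat a,\omega)]=0$, so $U_N(M)\ge\E[G(Y_N^{\hat a})]$. By Lemma~\ref{lem:smooth}(ii),
\begin{equation}\label{eq:lower}
U_N[\cL]\ge W_\cL(0,y_0)-Ch^{1/6}.
\end{equation}

\emph{Upper bound.} Fix $\delta$, let $w=w^\delta$, and put
\[
\theta(t,y)\coloneqq\big(\partial_tw(t,y),\nabla w(t,y),D^2w(t,y),b(y,\cdot),s(y,\cdot)\big).
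\]
The last two components carry the uniform norm on $A$. The map $\theta$ is Lipschitz, and by Arzel\`a--Ascoli the closure $\mathbb K$ of its range is compact. The function $\partial_tw+q_{y,\nabla w,D^2w}$ depends on $(t,y)$ only through $\vartheta=\theta(t,y)$. Denote it by $f_\vartheta(a,\omega)$, and extend it to $\mathbb K$ by the same formula. It is Lipschitz in $\vartheta$ with constant $C_\delta(1+\bar Z^2)$.

Cover $\mathbb K$ by finitely many open balls of radius $\eta$, with centers $\vartheta_i$ in the range of $\theta$. Let $(\chi_i)$ be a subordinate Lipschitz partition of unity. Since $w$ is a supersolution, \eqref{eq:minimax} provides $\ell^i\in\cL$ with $\int\max_a(f_{\vartheta_i}-\ell^i)\,d\mu\le\eta$. Set
\[
\Phi(\vartheta,\omega)\coloneqq\max_a\Big\{f_\vartheta-\sum_i\chi_i(\vartheta)\ell^i\Big\}(a,\omega).
\]
By convexity of the maximum, $\bar\Phi\le C_\delta\eta$ on $\mathbb K$. Consider the $\cL$-penalty
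\[
M=\sum_k\Big(\sqrt h\,\nabla w(t_k,Y_k^a)^\top Z_{Y_k^a}+h\sum_i\chi_i\big(\theta(t_k,Y_k^a)\big)\ell^i\Big)(a_k,\omega_k).
\]
Summing \eqref{eq:taylor} and using $G\le w(T,\cdot)$, we get
\[
G(Y_N^a)-M\le w(0,y_0)+h\sum_k\Phi\big(\theta(t_k,Y_k^a),\omega_k\big)+\sum_k|\varrho_k| .
\]
Lemma~\ref{lem:foresight} yields $\limsup_NU_N[\cL]\le W_\cL(0,y_0)+C\delta+C_\delta\eta$. Let $\eta\to0$ and then $\delta\to0$.
\end{proof}

\subsection{First-order and second-order dictionaries}

Let $Z=m^{-1/2}\sum_j\xi_j$, and define $\cL^{\rm odd}_m$ as before. For $m=1$ this is the Euler scheme. For $s(y,a)=a$ it is the standard scheme of the UVM. Put $Q_m\coloneqq\frac1m\sum_j\xi_j\xi_j^\top$.

\begin{proposition}[First-order Hamiltonian]\label{prop:first}
For $\cL=\cL_m^{\rm odd}$,
\begin{equation}\label{eq:Hodd}
H_\cL(y,p,\gamma)=\E\Big[\max_{a\in A}\Big\{b(y,a)^\top p+\tfrac12\Tr\big[\gamma\,s(y,a)Q_ms(y,a)^\top\big]\Big\}\Big].
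\end{equation}
\end{proposition}

\begin{proof}
The expression in braces equals $q_{y,p,\gamma}-\ell$, with $\ell=\frac1m\sum_{i<j}(s\xi_i)^\top\gamma s\xi_j\in\cL$. By \eqref{eq:minimax}, $H_\cL$ is at most the right-hand side. Conversely, choose a maximizer that is a Borel function of $Q_m$. The resulting rule is invariant under each sign change $\xi_j\mapsto-\xi_j$. It therefore belongs to $\Pi_\cL$, and it attains the right-hand side.
\end{proof}

If $s$ does not depend on $a$, then \eqref{eq:Hodd} equals $H$. The obstruction studied below is thus specific to volatility control. The next result shows how to remove it, for any scheme.

\begin{proposition}[Second-order penalties]\label{prop:second}
Assume \textup{(H3)} and \textup{(H4)}. Suppose that $\cL$ contains every entry of $Z_yZ_y^\top-c(y,a)$, for every $y$. Then
\[
|U_N[\cL]-W(0,y_0)|\le CN^{-1/6}.
\]
\end{proposition}

\begin{proof}
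The lower bound follows from \eqref{eq:lower}. For the upper bound, take the function $w=w^\delta$ associated with $(W,H)$, with $\delta=h^{1/6}$. Use at each step the penalty
\[
\sqrt h\,\nabla w^\top Z_y+\tfrac h2\Tr\big[D^2w\,(Z_yZ_y^\top-c(y,a))\big]
\]
at $(t,y)=(t_k,Y_k^a)$. By \eqref{eq:taylor} and the supersolution property, $G(Y_N^a)-M\le w(0,y_0)+\sum_k|\varrho_k|$ for all $a$. Hence $U_N(M)\le W(0,y_0)+C(\delta+\sqrt h\,\delta^{-2})$.
\end{proof}

\section{The duality gap in the Uncertain Volatility Model}\label{sec:gap}

We return to the UVM under (H1) and (H2). The Hamiltonians and the effective coefficients no longer depend on $y$. Define the \emph{gap}
\[
\Delta_\cL\coloneqq W_\cL(0,y_0)-W(0,y_0)\ge0 .
\]

\subsection{A criterion for exactness}

\begin{proposition}\label{prop:criterion}
For every scheme and dictionary,
\begin{equation}\label{eq:gap}
\liminf_{N\to\infty}U_N[\cL]\ge W(0,y_0)+\Delta_\cL .
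\end{equation}
Under \textup{(H3)}, the sequence converges to the right-hand side. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Delta_\cL=0$;
\item[(b)] $W_\cL=W$ on $[0,T]\times\R^d$;
\item[(c)] $H_\cL(\nabla W,D^2W)=H(\nabla W,D^2W)$ on $[0,T)\times\R^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under (H3), the first claims are Theorem~\ref{thm:limit}. In general, cut off $G$ to obtain bounded Lipschitz functions $G_n$ with $|G-G_n|\le Ce^{-n}e^{C|y|}$. For $\pi\in\Pi_\cL$ we have $\int Z\,d\pi=0$, hence
\[
\int e^{v^\top(hb+\sqrt hZ)}\,d\pi\le1+C_vh,\qquad v\in\R^d .
\]
The controls $\hat a$ constructed for $G_n$ in the proof of \eqref{eq:lower} therefore give $Y_N^{\hat a}$ exponential moments bounded uniformly in $N$ and $n$. The same bounds hold in the effective model. Replacing $G_n$ by $G$ changes both expectations by $O(e^{-n})$, and \eqref{eq:gap} follows.

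Assume (a). Let $a^*(t,y)$ be a Borel maximizer in \eqref{eq:bsb}. An equation with bounded Borel coefficients and uniformly nondegenerate diffusion has a weak solution \cite[Section~2.6]{Kry80}. Its law at each positive time has full support \cite[Section~I.8]{Bas98}. Let $Y^*$ be such a solution for the feedback $a^*$, started at $y_0$. It\^o's formula, localization and the exponential moments show that $W(t,Y_t^*)$ is a martingale. The process $Y^*$ is also admissible in the effective model, so dynamic programming gives
\[
W_\cL(0,y_0)\ge\E[W_\cL(t,Y^*_t)]\ge\E[W(t,Y_t^*)]=W(0,y_0).
\]
Both inequalities are equalities. Full support and continuity give (b).

Assume (b). Dynamic programming with a constant rule $\pi$, over a time interval shrinking to zero, gives $\partial_tW+\int q_{\nabla W,D^2W}\,d\pi\le0$. Together with \eqref{eq:bsb} and $H_\cL\ge H$, this proves (c).

Finally, (c) makes $W$ a classical solution of the effective equation. It\^o's formula then gives $W_\cL\le W$, hence (a).
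\end{proof}

\subsection{First-order penalties}

\begin{theorem}[Inconsistency of the martingale bound]\label{thm:first}
Consider the standard scheme with any fixed $m\ge1$, and let $\cL=\cL_m^{\rm odd}$. Suppose that some uncertain asset $i$ is such that $G$ is not of the form
\[
G(y)=G_1(y^i)+G_2\big((y^j)_{j\ne i}\big).
\]
Then $\Delta_\cL>0$. In particular, if all assets are uncertain and $G$ is not a sum of functions of one coordinate, then every sequence of first-order penalties $M_N$ satisfies
\[
\liminf_{N\to\infty}U_N(M_N)>W(0,y_0).
\]
\end{theorem}

\begin{proof}
Let $(p,\gamma)$ satisfy $H_\cL(p,\gamma)=H(p,\gamma)$, and let $a_*=\diag(\sigma_*)L$ attain $H(p,\gamma)$. Since $\E[Q_m]=I$, formula \eqref{eq:Hodd} shows that $a_*$ attains the maximum inside the expectation almost surely. By continuity it does so on the whole support of $Q_m$, which contains $vv^\top$ for every $v\in\R^d$. Letting $|v|\to\infty$ along rays, we obtain
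\[
a^\top\gamma a\le a_*^\top\gamma a_*,\qquad a\in A,
\]
as quadratic forms. Take $a=\diag(\sigma)L$, where $\sigma$ differs from $\sigma_*$ exactly in coordinate $i$. As $L$ is invertible, the matrix
\[
\diag(\sigma)\gamma\diag(\sigma)-\diag(\sigma_*)\gamma\diag(\sigma_*)
\]
is negative semidefinite. Its $(j,j)$ entry vanishes for $j\ne i$, and hence so does its $(i,j)$ entry $(\sigma^i-\sigma_*^i)\sigma_*^j\gamma^{ij}$. Thus $\gamma^{ij}=0$ for all $j\neq i$.

If $\Delta_\cL=0$, Proposition~\ref{prop:criterion} now gives $\partial^2_{ij}W=0$ on $[0,T)\times\R^d$ for all $j\ne i$. With $e_i$ the $i$-th basis vector,
\[
W(t,y)=W(t,y^ie_i)+W(t,y-y^ie_i)-W(t,0).
\]
Letting $t\uparrow T$ contradicts the assumption on $G$. If $G$ splits in this way for every $i$, it is a sum of functions of one coordinate. The last claim follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}[Size of the gap]
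Let $d=m=1$ and $G(y)=e^y$, so that the claim is the asset itself. Formula \eqref{eq:Hodd} gives
\[
W_\cL(0,y_0)=\exp\Big(y_0+T\,\frac{\sigma_{\max}^2-\sigma_{\min}^2}{\sqrt{2\pi e}}\Big).
\]
For volatilities in $[0.1,0.2]$ and $T=1$, an asset worth $100$ receives a limiting bound of at least $100.72$. This one-dimensional effect comes from hedging in log-prices. It disappears for $\cL_1^{\rm sn}$, which contains $Z^2-a^2$.

The multidimensional effect can be much larger. Take $d$ uncorrelated assets with the same uncertain band, $\mathbf L=\{I\}$, and the index $\bar y=\frac1d\sum_iy^i$. Its variance rate is at most $\sigma_{\max}^2/d$ in the UVM. By \eqref{eq:Hodd} and Jensen's inequality, the effective model allows the rate
\[
\frac1{md^2}\,\E\Big[\max_\sigma\sum_j(\sigma^\top\xi_j)^2\Big]
\ge\frac1{md^2}\Big(\E\max_\sigma\sigma^\top\xi_1\Big)^2
=\frac{(\sigma_{\max}-\sigma_{\min})^2}{2\pi m}.
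\]
In both models the drift of $\bar y$ lies in $[-\sigma_{\max}^2/2,0]$. For fixed $m$ and $y_0=0$, the price of the call $(e^{\bar y}-1)^+$ therefore tends to zero as $d\to\infty$, while the limiting first-order bound stays above a positive constant.
\end{remark}

\begin{remark}[Refining the hedge]\label{rem:substeps}
By \eqref{eq:Hodd}, $0\le H_\cL-H\le C|\gamma|m^{-1/2}$ for $\cL=\cL_m^{\rm odd}$. Under (H3), apply It\^o's formula in the effective model to the function $w^\delta$ associated with $(W,H)$. This gives $\Delta_\cL\le C(\delta+\delta^{-1}m^{-1/2})$, and hence $\Delta_\cL\le Cm^{-1/4}$. The gap thus closes when the number of hedging dates per control step also tends to infinity, in agreement with \cite{HLR16}.
\end{remark}

\subsection{Single-name penalties}

We say that $G$ has a \emph{convex kink with normal $v\in\R^d$} if, for some $y_1,p\in\R^d$,
\[
G(y_1+z)=G(y_1)+p^\top z+(v^\top z)^++o(|z|)\qquad\text{as }z\to0 .
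\]

\begin{theorem}[Diagonal Gammas do not suffice]\label{thm:single}
Consider the standard scheme with any fixed $m\ge1$, and let $\cL=\cL_m^{\rm sn}$. Suppose that $G$ has a convex kink with normal $v$, and that $v^iv^j\ne0$ for two distinct uncertain assets $i,j$. Then $\Delta_\cL>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a variance.} Put
\[
\mathsf V\coloneqq\max_{a\in A}|a^\top v|^2,\qquad
\mathsf V_\cL\coloneqq\max_{\pi\in\Pi_\cL}\int(v^\top Z)^2d\pi .
\]
Over a horizon $\tau$, the drift contributes $O(\tau)$. By (H1), the remainder in the kink expansion contributes $o(\sqrt\tau)$, uniformly over controls. A continuous martingale started at zero, with variance rate at most $\mathsf V$, has expected positive part at most $\sqrt{\mathsf V\tau/(2\pi)}$. Equality holds at the constant rate $\mathsf V$. Therefore
\[
W(T-\tau,y_1)=G(y_1)+\sqrt{\mathsf V\tau/(2\pi)}+o(\sqrt\tau),
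\]
and the same holds for $W_\cL$ with $\mathsf V_\cL$. By Proposition~\ref{prop:criterion}, it suffices to prove $\mathsf V_\cL>\mathsf V$.

\emph{Step 2: a favorable sign pattern.} Let $a_*=\diag(\sigma_*)L$ attain $\mathsf V$. We claim that there are signs $\epsilon\in\{-1,1\}^d$ and an admissible $\sigma'$ with
\begin{equation}\label{eq:signs}
\Big|\sum_l\epsilon^lv^l\sigma'^l\Big|>\Big|\sum_l\epsilon^lv^l\sigma_*^l\Big| .
\end{equation}
Suppose not. Choosing signs with $\epsilon^lv^l\ge0$ for all $l$ shows that $\sigma_*^i=\sigma^i_{\max}$ and $\sigma_*^j=\sigma^j_{\max}$. Now choose signs with $\epsilon^iv^i>0>\epsilon^jv^j$. If the sum on the right of \eqref{eq:signs} is nonnegative, lowering $\sigma^j$ increases its modulus. Otherwise, lowering $\sigma^i$ does. This proves the claim.

\emph{Step 3: a coupling with the same marginals.} Let $\mathsf n=\mathcal N(0,LL^\top)$ and $I_R=[-R,R]^d$. Let $F_l$ be the distribution function of the $l$-th marginal of $\mathsf n(\cdot\mid I_R)$. Take $J$ uniform on $\{0,\dots,n-1\}$ and $u_1,\dots,u_d$ uniform on $(0,1)$, all independent. Put $\tilde u_l=(J+u_l)/n$ if $\epsilon^l=1$, and $\tilde u_l=1-(J+u_l)/n$ otherwise. The vector $\tilde u$ has uniform marginals and a bounded density. Define
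\[
\nu\coloneqq\mathsf n|_{I_R^c}+\mathsf n(I_R)\operatorname{Law}\big((F_l^{-1}(\tilde u_l))_{l=1}^d\big).
\]
This law is symmetric and has standard Gaussian marginals. Its density is bounded on $I_R$, so $\nu\le K\mathsf n$ for some $K\ge1$.

As $n,R\to\infty$, the law $\nu$ converges weakly to that of $\zeta\epsilon$, with $\zeta$ a scalar standard Gaussian. Second moments converge because the marginals are fixed. By \eqref{eq:signs}, we can fix $n$ and $R$ such that
\[
\kappa\coloneqq\int\Big[\big(v^\top\diag(\sigma')z\big)^2-\big(v^\top\diag(\sigma_*)z\big)^2\Big]\nu(dz)>0 .
\]

\emph{Step 4: the rule.} Let $\tilde\mu$ be the law on $E$ under which the vectors $L\xi_1,\dots,L\xi_m$ are independent with law $\nu$. Then $\tilde\mu\le K^m\mu$. With $a'=\diag(\sigma')L$, the measure
\[
\pi\coloneqq\delta_{a_*}\otimes\big(\mu-K^{-m}\tilde\mu\big)+K^{-m}\delta_{a'}\otimes\tilde\mu
\]
is a rule. Under $\tilde\mu$, each $\xi_k$ is symmetric and independent of its predecessors. For $a\in\{a_*,a'\}$, each coordinate $(a\xi_k)^l$ has the same law as under $\mu$. Every generator of $\cL_m^{\rm sn}$ thus has zero $\tilde\mu$-integral at $a_*$ and at $a'$, so $\pi\in\Pi_\cL$. Finally,
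\[
\int(v^\top Z)^2d\pi=\mathsf V+K^{-m}\kappa>\mathsf V .\qedhere
\]
\end{proof}

\begin{remark}
The three test payoffs of \cite{Abb26b} satisfy the assumptions of Theorem~\ref{thm:single}. The geometric call spread has a convex kink at its lower strike, with $v$ proportional to $(1,\dots,1)$. The outperformer spread has one on $\{x_2=0.9x_1\}$, and the best-of butterfly has one on $\{85<x_1=x_2<100\}$. In the last two cases $v$ is proportional to $(-1,1)$.
\end{remark}

\subsection{Other simulation schemes}

A pathwise bound depends on the joint law of the increments $(Z(a,\cdot))_{a\in A}$, and the model prescribes only their individual laws. One might hope to remove the gap by another factorization of the covariance, or by a nonlinear coupling. No fixed choice does so for all payoffs.

\begin{theorem}[No scheme makes delta penalties consistent]\label{thm:scheme}
Let $d\ge2$ and suppose that some asset is uncertain. Consider any scheme, with the dictionary
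\[
\cL=\big\{p(a)^\top Z(a,\omega):\ p:A\to\R^d\text{ continuous}\big\}.
\]
Then there is a smooth compactly supported $G$ for which $\Delta_\cL>0$ at every $y_0$.
\end{theorem}

\begin{proof}
Say that asset $1$ is uncertain. Choose $\epsilon=\pm1$ such that $\rho\coloneqq\max_{L\in\mathbf L}\epsilon(LL^\top)^{12}\ge0$. By (H2), $\rho<1$. Define $\gamma\in\mathbb S^d$ by $\frac12z^\top\gamma z=\epsilon z^1z^2$. Then $H(0,\gamma)$ is attained at a control $a_0$ with maximal volatilities and $\epsilon(LL^\top)^{12}=\rho$. Let $a_1$ be obtained from $a_0$ by replacing $\sigma^1_{\max}$ with $\sigma^1_{\min}$. Write $Z_k=Z(a_k,\cdot)$ and $X_k=\epsilon Z_k^1Z_k^2-p_k^\top Z_k$ for $k=0,1$. By \eqref{eq:minimax},
\[
H_\cL(0,\gamma)-H(0,\gamma)\ge\inf_{p_0,p_1\in\R^d}\E\big[(X_1-X_0)^+\big].
\]
The variables $p_0^\top Z_0-p_1^\top Z_1$ form a finite-dimensional space of centered variables. The functional is coercive on this space, so the infimum is attained. If it is zero, then $-X_0\le-X_1$ almost surely for some $p_0,p_1$.

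Let $\sigma_k^1,\sigma_k^2$ be the first two volatilities of $a_k$. We can write
\[
\epsilon Z_k^1Z_k^2=\tfrac12\sigma_k^1\sigma_k^2\big[(1+\rho)\zeta_k^2-(1-\rho)\zeta_k'^2\big],
\]
with $\zeta_k,\zeta_k'$ independent standard Gaussians. Whatever $p_k$ is, $\E[e^{-\lambda X_k}]$ is therefore finite for $0<\lambda<\lambda_k$ and infinite for $\lambda>\lambda_k$, where $\lambda_k=((1-\rho)\sigma_k^1\sigma_k^2)^{-1}$. Since $\lambda_0<\lambda_1$, this contradicts $-X_0\le-X_1$. Hence $H_\cL(0,\gamma)>H(0,\gamma)$.

Take $G$ smooth and compactly supported, with $\nabla G(0)=0$ and $D^2G(0)=\gamma$. It\^o's formula gives
\[
(W_\cL-W)(T-\tau,0)=\tau\big(H_\cL(0,\gamma)-H(0,\gamma)\big)+o(\tau),
\]
which is positive for small $\tau$. Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\section{Pathwise bounds induced by a smooth candidate}\label{sec:candidate}

In practice the penalty is built from one candidate $w\in\mathcal C_b^3$, such as a network with $\tanh$ activations. Consider the standard scheme with $m=1$, and write $\xi_k$ for the noise of step $k$. For a bounded Lipschitz field $\Theta:[0,T]\times\R^d\to\mathbb S^d$, set
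\[
M_N^{w,\Theta}\coloneqq\sum_k\Big(\sqrt h\,\nabla w(t_k,Y_k^a)^\top a_k\xi_k
+\tfrac h2\Tr\big[\Theta(t_k,Y^a_k)\,a_k(\xi_k\xi_k^\top-I)a_k^\top\big]\Big).
\]
The choice $\Theta=0$ gives the martingale estimate of \cite{Abb26b}, and $\Theta=D^2w$ gives its second-order correction. Define
\begin{align*}
f(t,y,a,\xi)&\coloneqq\partial_tw+b(a)^\top\nabla w+\tfrac12\Tr[D^2w\,aa^\top]
+\tfrac12\Tr\big[(D^2w-\Theta)\,a(\xi\xi^\top-I)a^\top\big],\\
\mathcal R_\Theta(t,y)&\coloneqq\E\big[\max_{a\in A}f(t,y,a,\xi)\big],\qquad
\mathcal R(t,y)\coloneqq\partial_tw+H(\nabla w,D^2w).
\end{align*}
By Jensen's inequality, $\mathcal R\le\mathcal R_\Theta\le\mathcal R+C|D^2w-\Theta|$. In its residual form, the Gamma-based bound of \cite{Abb26b} is
\[
\mathcal D(w)\coloneqq w(0,y_0)+\sup_\alpha\E\Big[G(Y_T)-w(T,Y_T)+\int_0^T\mathcal R(t,Y_t)\,dt\Big]\ \ge\ W(0,y_0).
\]

\begin{theorem}[Limit for a fixed candidate]\label{thm:candidate}
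Assume \textup{(H3)} and that all assets are uncertain. Then
\begin{equation}\label{eq:candidate}
\lim_{N\to\infty}U_N\big(M_N^{w,\Theta}\big)
=w(0,y_0)+\sup_y\big(G(y)-w(T,y)\big)+\int_0^T\sup_y\mathcal R_\Theta(t,y)\,dt .
\end{equation}
In particular, this limit is at least $\mathcal D(w)$.
\end{theorem}

\begin{proof}
By \eqref{eq:taylor}, for every control sequence,
\begin{equation}\label{eq:identity}
G(Y^a_N)-M_N^{w,\Theta}=w(0,y_0)+G(Y_N^a)-w(T,Y_N^a)+h\sum_kf(t_k,Y_k^a,a_k,\xi_k)+\sum_k\varrho_k .
\end{equation}
Lemma~\ref{lem:foresight}, with $\theta=(\partial_tw,\nabla w,D^2w,\Theta)$ and $\Phi=\max_af$, gives the upper bound in \eqref{eq:candidate}.

For the lower bound we use the degeneracy noted in \cite{DFG17,BdF26}: an anticipating volatility can steer the state. Fix a smooth path $z$ with $z(0)=y_0$, an integer $n$, and $L\in\mathbf L$. Put $D_k=Y_k-z(t_k)$ and choose the controls as follows.
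\begin{itemize}
\item If $n$ divides $k$, use $\diag(\sigma)L$, with $\sigma^i=\sigma^i_{\max}$ when $(L\xi_k)^iD_k^i<0$ and $\sigma^i=\sigma^i_{\min}$ otherwise.
\item At the other steps, use a maximizer of $f(t_k,Y_k,\cdot,\xi_k)$ that is a Borel function of $(Y_k,\xi_k\xi_k^\top)$.
\end{itemize}
Given the past, $(a_k\xi_k)^i$ has mean $-c_i\operatorname{sign}(D_k^i)$ at steps of the first kind, where $c_i=(\sigma^i_{\max}-\sigma^i_{\min})/\sqrt{2\pi}>0$. At the other steps its mean is zero, by symmetry.

Fix $\lambda>0$ and $i$, and let $x_k=\E[\cosh(\lambda D_k^i)]$. Taylor's formula and $|\sinh|\ge\cosh-1$ give
\[
x_{k+1}\le(1+C_\lambda h)\,x_k-c_i\lambda\sqrt h\,(x_k-1)\mathbf 1_{\{n\mid k\}} .
\]
Let $h$ be small, depending on $\lambda$ and $n$. If $n$ divides $k$ and $x_k\le2$, then
\[
x_{k+n}\le(1+C_\lambda h)^{n-1}\big(2+2C_\lambda h-c_i\lambda\sqrt h\big)\le2,
\]
and the intermediate values are at most $3$. Since $x_0=1$, we get $\E|D_k^i|\le(\log6)/\lambda$ for all $k\le N$. As $\lambda$ is arbitrary, $\max_k\E|D_k|\to0$ when $N\to\infty$.

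Take expectations in \eqref{eq:identity} under this control. At steps of the second kind, $f$ has conditional mean $\mathcal R_\Theta(t_k,Y_k)$. The steps of the first kind form a fraction $1/n$ of the total, and $f$ has bounded conditional mean there. Hence
\[
\liminf_{N}U_N\big(M_N^{w,\Theta}\big)\ge w(0,y_0)+G(z(T))-w(T,z(T))+\int_0^T\mathcal R_\Theta(t,z(t))\,dt-\frac Cn .
\]
Let $n\to\infty$. The function $\mathcal R_\Theta$ is bounded and Lipschitz. We may thus let $z$ stay at an almost maximizing point on each interval of a fine partition, move between these points in arbitrarily short times, and end at an almost maximizing point of $G-w(T,\cdot)$. This proves \eqref{eq:candidate}. The last claim follows from $\mathcal R_\Theta\ge\mathcal R$.
\end{proof}

\begin{remark}
For $\Theta=D^2w$, the limit \eqref{eq:candidate} is the uniform residual bound. When the terminal condition is exact, this is the bound of \cite{BdF26} discussed in \cite[Remark~3.1]{Abb26b}. Theorem~\ref{thm:candidate} says that even a second-order pathwise penalty ends up paying the largest residual anywhere in space, whereas $\mathcal D(w)$ pays an expected residual.

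For $\Theta=0$ the difference cannot be trained away. Under the assumptions of Theorem~\ref{thm:first}, the limit exceeds the price by at least the same $\Delta_\cL>0$ for every candidate. In contrast, the functions of Lemma~\ref{lem:smooth}(i) satisfy $\mathcal D(w^\delta)\le W(0,y_0)+C\delta$.
\end{remark}

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
The set $\Pi$ of all rules is convex, tight and weakly closed, hence compact. Bounded continuous functions are dense in $\mathbb B$ for the seminorm $\int\max_a|f|\,d\mu$. Therefore $\pi\mapsto\int f\,d\pi$ is continuous on $\Pi$ for every $f\in\mathbb B$. This gives the compactness of $\Pi_\cL$ and the continuity of $\beta$ and $c$ in $\pi$.

Boundedness of the coefficients and the Lipschitz property of $\beta$ follow from (H4). Let $S_y:\R^d\to L^2(\pi)$ be the operator $p\mapsto p^\top Z_y$. Then $c(y,\pi)^{1/2}=|S_y|$. The inequality $\|\,|S|-|S'|\,\|_{\rm HS}\le\sqrt2\,\|S-S'\|_{\rm HS}$ of \cite{AY81} shows that $c^{1/2}$ is Lipschitz in $y$, uniformly in $\pi$.

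By measurable selection, $\max_{\pi\in\Pi}\int f\,d\pi=\int\max_af\,d\mu$ for $f\in\mathbb B$. The map $(\pi,\ell)\mapsto\int(q-\ell)\,d\pi$ is affine and continuous in each variable, and $\Pi$ is compact and convex. The minimax theorem \cite{Sio58} gives
\[
\inf_{\ell\in\cL}\int\max_a(q-\ell)\,d\mu=\max_{\pi\in\Pi}\inf_{\ell\in\cL}\int(q-\ell)\,d\pi .
\]
The inner infimum on the right equals $\int q\,d\pi$ if $\pi\in\Pi_\cL$, and $-\infty$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\tau\in[0,T+3]$ denote the time to maturity. Fix a smooth probability density $\chi$ supported in $(0,1)\times\{|z|<1\}$, and set
\[
u^\delta(\tau,y)\coloneqq\int u(\tau+\delta^2r,y+\delta z)\,\chi(r,z)\,dr\,dz .
\]
Suppose that $u$ oscillates by at most $C\delta$ on every cylinder of time length $\delta^2$ and radius $\delta$. Then
\begin{equation}\label{eq:mollify}
|u^\delta-u|\le C\delta,\qquad |\partial_\tau^jD^ku^\delta|\le C\delta^{1-2j-k}\quad(1\le j+k\le3).
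\end{equation}

(i) Let $u$ be the value of the effective model in which the controller also chooses a shift $z_t$ with $|z_t|\le\delta$, the coefficients being evaluated at $Y_t+z_t$. By Lemma~\ref{lem:minimax} and the standard stability estimates \cite{Kry80}, $u$ is Lipschitz in $y$, is $\frac12$-H\"older in $\tau$, and lies within $C\delta$ of the unshifted value. So \eqref{eq:mollify} holds.

By dynamic programming, $u$ is a viscosity supersolution of $\partial_\tau u=H_\cL(y+z,\nabla u,D^2u)$ for every $|z|\le\delta$. Each translate appearing in $u^\delta$ is therefore a supersolution of the unshifted equation. The Hamiltonian is convex in $(p,\gamma)$, so their average $u^\delta$ is a supersolution too \cite{Kry00,BJ02}. Take $w^\delta(t,y)=u^\delta(T-t,y)+C\delta$. For $(W,H)$, repeat the argument with the rules $\delta_a\otimes\mu$ only.

(ii) Let $\delta=h^{1/6}$, so that $h\le\delta^2$. Define $\tilde\cS_h$ like $\cS_h$, but with the coefficients evaluated at $y+z$ and an additional supremum over $|z|\le\delta$. Suppose that
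\[
|f(y)-f'(y')|\le K\big(\delta^2+|y-y'|^2\big)^{1/2}\qquad\text{for all }y,y'.
\]
Use the same rule in both operators. Since $\int Z_y\,d\pi=0$ for all $y$, Jensen's inequality and (H4) show that $\tilde\cS_hf$ and $\cS_hf'$ satisfy the same inequality with the constant $K(1+Ch)$. Hence $|\tilde\cS_h^NG-\cS_h^NG|\le C\delta$. The same computation, with equal shifts, shows that each operator multiplies Lipschitz constants by at most $1+Ch$.

Under any rules of $\Pi_\cL$, the increments are martingale differences plus a bounded drift. Thus $j$ steps move the state by $O(\sqrt{jh})$ in $L^2$, and $|\tilde\cS_h^jf-f|\le C\operatorname{Lip}(f)\sqrt{jh}$ for $jh\le T+3$. The function $u(\tau,\cdot)\coloneqq\tilde\cS_h^{\lfloor\tau/h\rfloor}G$ therefore satisfies \eqref{eq:mollify}.

At the point $y+\delta z$, choose the shift $-\delta z$ and average against $\chi$. This gives $u^\delta(\tau+h,\cdot)\ge\cS_hu^\delta(\tau,\cdot)$. By Taylor's formula and \eqref{eq:mollify},
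\[
\partial_\tau u^\delta\ge H_\cL(y,\nabla u^\delta,D^2u^\delta)-C\sqrt h\,\delta^{-2}.
\]
It\^o's formula in the effective model now yields
\[
W_\cL(0,y)\le u^\delta(T,y)+C\big(\delta+\sqrt h\,\delta^{-2}\big)\le\cS_h^NG(y)+Ch^{1/6}.\qedhere
\]
\end{proof}

\end{document}
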